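# The Best Maximal Ancillary σ-Field: Second-Order Efficiency and the Price of Distribution-Freeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the nuisance is an unspecified density on $\mathbb R^d$, there are many maximal ancillary σ-fields, and first-order efficiency does not single one out. We determine which are best and how much they still lose. For every sample size $n$, the information retained about a shift is maximized by optimally transporting the scores to a barycentric grid. For $d\ge3$ and a smooth strongly log-concave density $f$, every distribution-free σ-field of the residuals wastes, on average over directions, at least $(D(f)+o(1))n^{1-2/d}$ observations. Here $D(f)$ is an explicit integral times a dimensional constant, and the bound holds both for Fisher information and for power. A single sequence of maximal ancillary σ-fields, constructed without knowledge of $f$, attains it at all these densities and in every direction. Center-outward ranks with a Gaussian reference sample have the optimal rate, but their constant can be worse by an arbitrarily large factor.

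## 1. Introduction

An unknown noise density can be eliminated exactly by keeping only a distribution-free part of the residuals. On the line, one keeps the ranks. In higher dimension there are many candidates.

### 1.1. Maximal ancillarity and first-order efficiency

Maximal ancillary σ-fields are not unique (Basu, 1959), and choosing among them is an old problem (Cox, 1971). Hallin, Werker and Zhou (2026) ask which one best preserves the information about the parameter of interest. They propose to select sequences that reconstruct the Brownian bridges of the limiting experiment. This leads them to the center-outward ranks of Chernozhukov et al. (2017) and Hallin et al. (2021), whose Pitman efficiency is studied by Deb, Bhattacharya and Sen (2021).

A criterion stated in the limiting experiment cannot distinguish two σ-fields that both waste $o(n)$ observations. Uniqueness in the limit also needs a qualification: multiplying all the bridges by the sign of one endpoint gives another maximal ancillary. We therefore compare σ-fields by the number of observations they waste.

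### 1.2. Second-order efficiency

This criterion goes back to Fisher (1925) for information and to Hodges and Lehmann (1970) for power. Albers, Bickel and van Zwet (1976) and Bickel and van Zwet (1978) worked it out for univariate ranks. There the price is small: it is of order $\log\log n$ under normality. We know of no multivariate counterpart. Such a theory has to optimize over the notion of rank as well as over the test.

**Example 1.1.** In the two-sample model, $Z_i=c_i\theta+\varepsilon_i$. The observed labels $c_i$ are independent uniform signs, and the errors are independent of them and i.i.d. with density $f$ on $\mathbb R^d$. Let $\mathcal I_f$ be the Fisher information for location, and let
$$V_i=-\mathcal I_f^{-1/2}\nabla\log f(Z_i)$$
be the standardized scores. All expectations are taken at $\theta=0$, where the $Z_i$ are the residuals.

Call a σ-field $\mathcal A$ *ancillary* if its events depend only on the residuals, and possibly on an independent randomizer, and have the same probability under every Lebesgue density. Put $m_i=E[V_i\mid\mathcal A]$. In the experiment restricted to $\mathcal A$ and the labels, the score for $\mathcal I_f^{1/2}\theta$ is $\sum_i c_im_i$. The information is therefore $n(I-L_n)$ instead of $nI$, where
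$$L_n=L_n(\mathcal A,f)=\frac1n\sum_{i=1}^nE(V_i-m_i)(V_i-m_i)^\top. \tag{1.1}$$
In a unit direction $e$, the restriction wastes $n\,e^\top L_ne$ observations. The same formula holds for any i.i.d. centered covariates of unit variance.

### 1.3. Outline of the paper

Section 2 minimizes $\operatorname{tr}L_n$ over all ancillary σ-fields for fixed $n$. Measure transportation emerges as the solution.

The remaining sections take $d\ge3$. For $M\in\mathbb N$, let $\mathcal F_M$ consist of the densities $f=e^{-U}$ with
$$M^{-1}I\le\nabla^2U\le MI,\qquad \operatorname{Lip}(\nabla^2U)\le M,\qquad|\nabla U(0)|\le M,$$
and let $\mathcal F=\bigcup_M\mathcal F_M$. This class restricts only where efficiency is evaluated. Ancillarity is always required under all densities.

Section 3 shows that the unavoidable waste at $f\in\mathcal F$ is asymptotically $D(f)n^{1-2/d}$, with
$$D(f)=\frac{\kappa_d}{d}\,(\det\mathcal I_f)^{-1/d}\int f^{1-2/d}\,(\det\nabla^2U)^{2/d}. \tag{1.2}$$
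The constant $\kappa_d$ depends only on $d$, and $\kappa_d\sim d/(2\pi e)$ as $d\to\infty$. Section 4 constructs one sequence of maximal ancillary σ-fields that attains this bound throughout $\mathcal F$. Section 5 proves that the same quantity is the smallest possible Hodges–Lehmann deficiency, and applies the theory to center-outward ranks. The published results we use are stated as (A1)–(A5) in the Appendix.

## 2. The best ancillary σ-field in finite samples

### 2.1. Transport ranks

A *grid* is an element $a\in(\mathbb R^d)^n$. Write $a_\pi=(a_{\pi(i)})_{i\le n}$ for a permutation $\pi$, and
$$\|x\|_n^2=\frac1n\sum_i|x_i|^2,\qquad W(x,a)=\min_\pi\|x-a_\pi\|_n.$$
Thus $W(x,a)$ is the Wasserstein distance $W_2$ between the two empirical measures. Maps act on grids pointwise.

Let $x_i=\psi(Z_i)$, where $\psi$ and $a$ may depend on the *order statistic*, that is, the unordered sample. The *transport ranks* of $x$ relative to $a$ are the permutation $R$ minimizing $\|x-a_R\|_n$. Ties are resolved by a rule that assigns labels to the points of the unordered sample. Given the order statistic, $R$ is uniform and determines the sample. By (A1), $\sigma(R)$ is maximal ancillary.

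For an i.i.d. sample $V$ from a law $\mu$ with finite second moment, define
$$\ell_n(\mu)=\min_aEW^2(V,a).$$
The minimum exists by continuity and coercivity. We call a minimizer an *optimal grid*. It is a Wasserstein barycenter of the random empirical measure, constrained to have $n$ equal atoms. If $V'$ is an independent copy of $V$, then
$$\ell_n(\mu)\le EW^2(V,V')\le4\ell_n(\mu). \tag{2.1}$$

### 2.2. Optimality and uniqueness

**Theorem 2.1.** *Suppose that the law $\mu$ of the standardized score is absolutely continuous.*

*(i) The minimum of $\operatorname{tr}L_n(\mathcal A,f)$ over all ancillary σ-fields is $\ell_n(\mu)$. It is attained by the transport ranks of $V$ relative to any optimal grid.*

*(ii) Every nonrandomized minimizer that is invariant under permutations of the observations is generated by such ranks, up to null sets.*

*Proof.* (i) By (A1), $m$ is independent of the order statistic, of which $W(V,a)$ is a function. Hence
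$$\operatorname{tr}L_n=E\|V-m\|_n^2\ge EW^2(V,m)\ge\ell_n(\mu). \tag{2.2}$$
For transport ranks relative to an optimal grid, $\operatorname{tr}L_n\le E\|V-a_R\|_n^2=\ell_n(\mu)$.

(ii) The points of an optimal grid are distinct. Indeed, if $a_1=a_2$, assign to $a_1$ whichever of their two partners has the smaller first coordinate. The two partners then have different means, and replacing $a_1,a_2$ by these means strictly lowers the cost. Since $\mu$ is absolutely continuous, the optimal pairing with such a grid is almost surely unique.

By (A1), the probability of a nonrandomized ancillary event equals its conditional probability given the order statistic. It is therefore a multiple of $1/n!$, and $\mathcal A$ has at most $n!$ atoms. Let $a$ be the value of $m$ on one atom. Equality in (2.2) forces $a$ to be optimal and the atom to lie in $\{R=\mathrm{id}\}$, where $R$ is computed relative to $a$. That event has probability $1/n!$, so it equals the atom. Permutation invariance gives all the other atoms. □

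For $d=1$ and an increasing score function, the theorem returns the ordinary ranks, with the classical exact scores as grid. For standard Gaussian $f$, it returns center-outward ranks and prescribes their grid.

## 3. The second-order efficiency bound

From now on $d\ge3$, $\epsilon=n^{-1/d}$, and $\gamma=N(0,I_d)$. An event has *overwhelming probability* if its complement has probability $O(n^{-K})$ for every $K$.

Call $\mu$ *regular* if $\mu=\Theta_\#\gamma$ for a Lipschitz map $\Theta$. The uniform law on a cube is regular. For regular $\mu$, (2.1) and (A2) give $\ell_n(\mu)=O(\epsilon^2)$.

Moreover, $W(V,a)$ is a $Cn^{-1/2}$-Lipschitz function of $nd$ independent standard normal variables. Its variance is at most $C^2/n$, so its mean is at least $\ell_n^{1/2}-Cn^{-1/2}$. Gaussian concentration gives, for every grid $a$,
$$P\{W(V,a)\le w\}\ge q\quad\Longrightarrow\quad\ell_n(\mu)^{1/2}\le w+C\sqrt{n^{-1}\log(2/q)}, \tag{3.1}$$
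where $C$ depends only on $\operatorname{Lip}\Theta$. Since $n\epsilon^2$ is a positive power of $n$, it is enough to find a grid that works on an event of polynomially small probability.

### 3.1. The dimensional constant

**Lemma 3.1.** *For the uniform law on $[0,1]^d$, the limit $\kappa_d=\lim_n n^{2/d}\ell_n$ exists. It satisfies $\kappa_d\ge d\,e^{2/d}/(2\pi e)$, and $\kappa_d\sim d/(2\pi e)$ as $d\to\infty$.*

*Proof.* Put $F(n)=n^{1/d}\ell_n^{1/2}$. Let $N\ge3^d$, $k\in\{2,3\}$ and $n=k^dN$, and divide the cube into $k^d$ equal subcubes. With probability at least $(n+1)^{-k^d}$, each contains exactly $N$ points. Given this event, the union of the rescaled optimal $N$-point grids has mean squared distance at most $\epsilon^2F(N)^2$ from the sample. Markov's inequality and (3.1) yield
$$F(k^dN)\le(1+1/N)F(N)+CN^{-1/7},$$
with an absolute constant $C$. Iteration bounds $F$ at all integers $(2^i3^j)^dN$, and ratios of consecutive such integers tend to one. Also $n\ell_n$ is subadditive in $n$ and is $O(n^{1-2/d})$. Consequently,
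$$\limsup_nF(n)\le(1+C/N)\big(F(N)+CN^{-1/7}\big). \tag{3.2}$$
Taking the lower limit in $N$ proves convergence.

For an optimal grid, the conditional differential entropy of $V-a_R$ given $R$ is at least $-\log n!$. It is at most $(nd/2)\log(2\pi e\ell_n/d)$. Stirling's formula gives the lower bound on $\kappa_d$.

For large $d$, take independent uniform samples $V,V'$ of size $N=d^{2d}$ in $[0,d^2]^d$. Fix $\delta>0$, and let $r$ be the radius of a ball of volume $q=(1+\delta)^d$. Then $r^2\sim(1+\delta)^2d/(2\pi e)$. Let $K(x,y)$ count the images of $y$, under repeated reflection in the faces of the cube, that lie within distance $r$ of $x$.

This kernel is symmetric, has integral $q$ in each variable, and vanishes if $|x-y|>r$. It is at most $2^{j(x)}$, where $j(x)$ counts the coordinates of $x$ within $r$ of an endpoint, and $E2^{j(V_1)}=(1+2r/d^2)^d=O(1)$. Thus the row and column sums of the matrix $K(V_i,V'_j)/q$ have mean one and variance $O(1/q)$.

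Divide each entry by the largest of its row sum, its column sum and one. This removes an expected fraction $O(q^{-1/2})$ of the mass. Completing the result to a doubly stochastic matrix gives
$$F(N)^2\le EW^2(V,V')\le r^2+O(d^5q^{-1/2}).$$
Now apply (3.2), let $d\to\infty$, and let $\delta\to0$. □

### 3.2. Grids that are fixed only on part of the space

Integrals of a power of the density occur in quantization (Zador, 1982) and in random matching (Barthe and Bordenave, 2013; Dereich, Scheutzow and Schottstedt, 2013). In those matching results, the upper and lower bounds carry separate constants, because mass may cross the boundaries of a partition. The next lemma removes that difficulty for $\ell_n$. It combines a cutoff, in the spirit of Peyre (2018), with compactness and (3.1).

**Lemma 3.2.** *Let $\mu$ be regular, $O$ a bounded open set, and $w,K>0$. Suppose that, along a subsequence, there are events of probability at least $n^{-K}$ on which one can find $Y\in(\mathbb R^d)^n$ such that*

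*(a) $\|V-Y\|_n\le w\epsilon$;*

*(b) the points $Y_i$ lying in $O$ form a nonrandom multiset.*

*Then, along that subsequence,*
$$\limsup\epsilon^{-1}\ell_n(\mu)^{1/2}\le w+C\mu(O^c)^{1/10},$$
*where $C$ depends only on $\mu$.*

*Proof.* Write $V_i=\Theta(G_i)$ with $G_i\sim\gamma$. By (A2), after discarding a negligible event, there is a partition of $\mathbb R^d$ into $n$ cells of $\gamma$-measure $1/n$, with cell index $i(u)$, such that
$$\|u-G_{i(u)}\|_{L^{5/2}(\gamma)}\le C\epsilon. \tag{3.3}$$

Fix $\delta=1/J$ with $J\ge2$ an integer. For $j=0,\dots,J-1$, put
$$\chi_j(y)=(1-\delta)\min\{1,(\delta^{-2}\operatorname{dist}(y,O^c)-j)_+\}.$$
The shells $\{0<\chi_j<1-\delta\}$ are disjoint. For each outcome, choose $j$ so that the indices with $Y_i$ in that shell contribute at most $\delta w^2\epsilon^2$ to $\|V-Y\|_n^2$. Write $\chi=\chi_j$ and $\omega_i=1-\chi(Y_i)$. Set $Y'_i=Y_i$ if $\chi(Y_i)>0$, and $Y'_i=V_i$ otherwise. Then
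$$\|V-Y'\|_n\le w\epsilon,\qquad\frac1n\sum_i\omega_i|Y'_i-V_i|^2\le2\delta w^2\epsilon^2.$$
The empirical measure of $Y'$ is
$$\frac1n\sum_i\chi(Y_i)\delta_{Y_i}+\frac1n\sum_i\omega_i\delta_{Y'_i}. \tag{3.4}$$
By (b), the first term depends on the outcome only through $j$.

Define $\rho(u)=\omega_{i(u)}\in[\delta,1]$. Since $\chi$ and $\Theta$ are Lipschitz, (a) and (3.3) give
$$\|\rho-(1-\chi\circ\Theta)\|_{L^2(\gamma)}\le C_{\delta,w}\,\epsilon. \tag{3.5}$$
In particular, $\int\rho\,d\gamma\le s_\delta:=2\delta+\mu\{\operatorname{dist}(\cdot,O^c)<\delta\}$ for large $n$. By Hölder's inequality, the second term of (3.4) lies within $W_2$-distance
$$\big(\sqrt{2\delta}\,w+Cs_\delta^{1/10}\big)\epsilon$$
of $\Theta_\#(\rho\gamma)$.

For fixed $j$, all the functions $\rho$ have the same integral. By (3.5) and the compactness in (A3), the outcomes fall into a number of classes, bounded in $n$, within which $j$ is constant and $\|\rho-\tilde\rho\|_{-1}\le\delta^{3/2}\epsilon$. Within a class, (A3) gives $W_2(\rho\gamma,\tilde\rho\gamma)\le2\delta\epsilon$.

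Pick one outcome in each class and use its configuration $Y'$ as a deterministic grid $a$. For every outcome in that class, the triangle inequality gives
$$W(V,a)\le\big(w+2\sqrt{2\delta}\,w+Cs_\delta^{1/10}+C\delta\big)\epsilon.$$
For one of these finitely many grids, this inequality has probability at least a constant times $n^{-K}$. Apply (3.1) and let $\delta\to0$. □

### 3.3. The bound

**Proposition 3.1.** *Let $\mu$ be regular, with a density $g$ that is positive and locally Lipschitz on an open set of full $\mu$-measure.*

*(i) $\epsilon^{-2}\ell_n(\mu)\to\kappa_d\int g^{1-2/d}$.*

*(ii) For every $\delta>0$, there is a ball $B$ with the following property. If $Y$ is a random rearrangement of a nonrandom grid and $E\|V-Y\|_n^2\sim\ell_n(\mu)$, then*
$$\limsup\frac1{n\epsilon^2}\sum_iE\big[|V_i-Y_i|^2\,\mathbf 1\{V_i\notin B\text{ or }Y_i\notin B\}\big]\le\delta.$$

*Proof.* The integral is finite by Hölder's inequality, since $\mu$ has all moments. Fix $\delta>0$. Inside a compact subset of the open set, choose finitely many open cubes $Q$ of side $h$, with disjoint closures, whose union $O$ satisfies
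$$0<\mu(O^c)\le\delta,\qquad\int_{O^c}g^{1-2/d}\le\delta.$$
The side $h$ can be taken arbitrarily small with the compact set fixed.

After rescaling to the unit cube, the density of $\mu_Q=\mu(\cdot\mid Q)$ is $1+O(h)$ and has Lipschitz constant $O(h)$. Its successive conditional distribution functions therefore define a $(1+O(h))$-bi-Lipschitz map to the uniform law. Thus $\mu_Q$ is regular. By Lemma 3.1, for $h$ small and all large $N$,
$$(1-\delta)\kappa_d\int_Qg^{1-2/d}\le\mu(Q)^{1-2/d}N^{2/d}\ell_N(\mu_Q)\le(1+\delta)\kappa_d\int_Qg^{1-2/d}. \tag{3.6}$$

*Upper bound.* By Stirling's formula, the event that each $Q$ contains exactly $\lfloor n\mu(Q)\rfloor$ points has probability at least a negative power of $n$. On this event, match the points in $Q$ with an optimal grid for $\mu_Q$, which may be taken in $\overline Q$. Put $Y_i=V_i$ for the points outside $O$. By (3.6) and Markov's inequality, Lemma 3.2 applies with $w^2=(1+\delta)^2\kappa_d\int g^{1-2/d}$. Let $\delta\to0$.

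*Lower bound.* Let $Y$ be any random rearrangement of a nonrandom grid $a$, with $E\|V-Y\|_n^2=O(\epsilon^2)$. Put
$$C_Q=\frac1n\sum_i|V_i-Y_i|^2\,\mathbf 1\{V_i\in Q,\ Y_i\in Q\}.$$
We claim that
$$P(C_Q\le t\epsilon^2)\to0\qquad\text{for every }t<(1-\delta)\kappa_d\int_Qg^{1-2/d}. \tag{3.7}$$

Suppose not, and condition on the set of indices with $V_i\in Q$. Along a subsequence, this set can be chosen of size $N\sim n\mu(Q)$ so that, for a fixed $K$, the event
$$\{C_Q\le t\epsilon^2,\ \|V-Y\|_n\le K\epsilon\}$$
has conditional probability bounded away from zero. The $N$ points in $Q$ are i.i.d. with law $\mu_Q$. For them, set $\tilde Y_i=Y_i$ if $Y_i\in Q$, and $\tilde Y_i=V_i$ otherwise. On the event,
$$\|V-\tilde Y\|_N^2\le(t+o(1))\,\mu(Q)^{2/d-1}N^{-2/d}.$$

Let $Q'$ be a smaller concentric open cube. Only $O(n\epsilon^2)$ pairs $(V_i,Y_i)$ have one member in $Q'$ and the other outside $Q$. Hence the restrictions of $\tilde Y$ and $a$ to $Q'$ differ by $O(n\epsilon^2)$ points.

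Partition $Q'$ into finitely many cells of diameter at most $\eta$. The cell counts of $\tilde Y$ take polynomially many values, so they are constant on a subevent whose probability is at least a negative power of $N$. Fix one outcome in this subevent. For any other, we can make the restriction of $\tilde Y$ to $Q'$ agree with the fixed one by moving $O(n\epsilon^2)$ points within their cells. This changes $\|V-\tilde Y\|_N$ by $O(\eta\epsilon)$.

Apply Lemma 3.2 to $\mu_Q$ and $Q'$. Letting $\eta\to0$ and then $Q'\uparrow Q$ contradicts (3.6). This proves (3.7), and therefore
$$\liminf\epsilon^{-2}\sum_QEC_Q\ge(1-\delta)\kappa_d\Big(\int g^{1-2/d}-\delta\Big).$$
Part (i) follows by taking optimal grids and pairings. For (ii), take $B\supset O$, subtract this inequality from the total cost, and decrease $\delta$ as needed. □

For $f\in\mathcal F$, the law of $V_1=\mathcal I_f^{-1/2}\nabla U(Z_1)$ is regular by (A4). Its density is positive and locally Lipschitz, and a change of variables gives $\kappa_d\int g^{1-2/d}=d\,D(f)$.

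**Theorem 3.1.** *Let $f\in\mathcal F$. Every sequence of ancillary σ-fields satisfies*
$$\liminf n^{2/d}\operatorname{tr}L_n\ge d\,D(f).$$
*Every finite limit point $L$ of $n^{2/d}L_n$ satisfies $\det L\ge D(f)^d$. If $n^{2/d}\operatorname{tr}L_n\to d\,D(f)$, then $n^{2/d}L_n\to D(f)I$.*

*Proof.* For a positive definite matrix $A$, apply (2.2) and Proposition 3.1 to $A^{1/2}V$. This gives
$$\liminf n^{2/d}\operatorname{tr}(AL_n)\ge d\,D(f)(\det A)^{1/d}.$$
The first assertion is the case $A=I$. The second follows from $\inf_{\det A=1}\operatorname{tr}(AL)=d(\det L)^{1/d}$. The third is the equality case of the arithmetic–geometric mean inequality. □

The determinant inequality says that a loss below $D(f)$ in one direction must be paid for in another.

## 4. Attaining the bound without knowing the density

The optimum in Theorem 2.1 depends on $f$. It is not enough to substitute an estimate, because the estimate is not part of the ancillary σ-field. If the grid moves from sample to sample by as much as its spacing $\epsilon$, a rank no longer locates its observation precisely enough. We therefore estimate the large-scale shape of $f$ to accuracy $o(\epsilon)$, and choose the small-scale pattern by a rule that is stable across samples.

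### 4.1. Estimating the transport to the Gaussian

The class $\mathcal F_M$ is compact under $W_2$, and on it this topology is that of local $C^2$ convergence of $U$. Let $\nabla\Psi_f$ be the Brenier map from $f$ to $\gamma$, with $\Psi_f(0)=0$. By (A4), the Arzelà–Ascoli theorem and uniqueness of the Brenier map, $f\mapsto\Psi_f$ is continuous from $\mathcal F_M$ to $C^2_{\rm loc}$. Put
$$G_i=\nabla\Psi_f(Z_i),\qquad\Theta_f=\mathcal I_f^{-1/2}\nabla U\circ(\nabla\Psi_f)^{-1},$$
so that $V_i=\Theta_f(G_i)$. The maps $\Theta_f$ and their inverses are uniformly Lipschitz over $\mathcal F_M$ and depend continuously on $f$ in $C^1_{\rm loc}$.

Let $P$ and $P_n$ be the true and empirical laws of the residuals, and let $^*$ denote convex conjugation. Choose $\hat f$, as a measurable function of the order statistic, to minimize
$$P_n\Psi_{f'}+\gamma\Psi_{f'}^*\qquad\text{over }f'\in\mathcal F_M.$$
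This is the semidual criterion used by Hütter and Rigollet (2021). Set $\hat G_i=\nabla\Psi_{\hat f}(Z_i)$.

**Lemma 4.1.** *Uniformly over $f\in\mathcal F_M$, $EW_2(\hat f,f)=O(\epsilon)$ and $E\|\hat G-G\|_n^2=o(\epsilon^2)$.*

*Proof.* All estimates below are uniform over $\mathcal F_M$. Let $h=\Psi_{\hat f}-\Psi_f$, recentered so that $Ph=0$, and let $b=\|\nabla h\|_{L^2(P)}$. Strong convexity of $\Psi_{\hat f}^*$ and the definition of $\hat f$ give
$$b^2\le C\int\big[\Psi_{\hat f}(z)+\Psi_{\hat f}^*(\nabla\Psi_f(z))-z^\top\nabla\Psi_f(z)\big]dP(z)\le C(P-P_n)h. \tag{4.1}$$

Let $T$ transport $P$ optimally to $P_n$ for $W_{5/2}$, and let $w=W_{5/2}(P,P_n)$. By (A2), $w^2/\epsilon^2$ is uniformly integrable. Since $\nabla^2h$ is bounded, Taylor expansion along $T$ turns (4.1) into $b^2\le C(bw+w^2)$. Thus $b\le Cw$. Coupling $z$ with $(\nabla\Psi_{\hat f})^{-1}(\nabla\Psi_f(z))$ gives $W_2(\hat f,f)\le Cb$. This proves the first assertion and shows that $h\to0$ in $C^2_{\rm loc}$, in probability.

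To improve the bound on $b$, take a large ball $B$ and a smooth compactly supported cutoff $\chi$ that equals one on $B$, with $0\le\chi\le1$ and $|\nabla\chi|\le1$. Write $h_1=\chi h$ and $h_2=h-h_1$. The Poincaré inequality for $P$ gives $\|\nabla h_j\|_{L^2(P)}\le Cb$, with $C$ independent of $B$. Also $\|\nabla^2h_1\|_\infty=o_P(1)$ and $\|\nabla^2h_2\|_\infty\le C+o_P(1)$.

Only pairs $(z,Tz)$ with a member outside $B$ contribute to $(P-P_n)h_2$. Taylor expansion and Hölder's inequality give
$$|(P-P_n)h_2|\le(C+o_P(1))\,\zeta_Bw^2,\qquad\zeta_B=\{(P+P_n)(B^c)\}^{1/10}.$$

For $h_1$, let $\phi_r$ be the $N(0,r^2I)$ density, with $r=K\epsilon$ and $K$ fixed. Then $\|h_1-h_1*\phi_r\|_\infty=o_P(\epsilon^2)$. Since $f$ is bounded below on the support of $\chi$, Plancherel's identity gives
$$|(P-P_n)(h_1*\phi_r)|\le C_B\,b\,\Xi,\qquad\Xi^2=\int\big|(P-P_n)e^{\mathrm i\xi^\top z}\big|^2e^{-r^2|\xi|^2}\frac{d\xi}{|\xi|^2}.$$
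Here $E\Xi^2\le Cr^{2-d}/n=CK^{2-d}\epsilon^2$. Insert these estimates in (4.1), and let $n\to\infty$, $K\to\infty$ and $B\uparrow\mathbb R^d$, in that order. We obtain $b=o_P(\epsilon)$.

Finally,
$$\|\hat G-G\|_n=\|\nabla h\circ T\|_{L^2(P)}\le b+\Big(\sup_B\|\nabla^2h\|+C\zeta_B\Big)w.$$
The left side is therefore $o_P(\epsilon)$ and at most $Cw$. Uniform integrability completes the proof. □

### 4.2. A σ-field that is optimal at every density

**Theorem 4.1.** *There is a sequence of nonrandomized maximal ancillary σ-fields $\mathcal A_n^\star$ such that*
$$n^{2/d}L_n(\mathcal A_n^\star,f)\longrightarrow D(f)I\qquad\text{for every }f\in\mathcal F.$$

*Proof.* By Theorem 3.1, it suffices to bound the trace from above. For this we may use any $\mathcal A_n^\star$-measurable predictor of $V$, and the predictor may depend on $f$. We first fix $M$.

*Step 1: candidate ranks.* For $f'\in\mathcal F_M$, let $a^{f'}$ be an optimal grid for $(\Theta_{f'})_\#\gamma$, and put $b^{f'}=\Theta_{f'}^{-1}(a^{f'})$. Let $b^0$ be an optimal grid for $\gamma$. Both $b^{f'}$ and $b^0$ have expected $W$-distance $O(\epsilon)$ from $G$. We can therefore number their points so that $\|b^{f'}-b^0\|_n\le C\epsilon$, uniformly in $f'$.

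Let $R(f')$ be the transport ranks of $\Theta_{f'}(\hat G)$ relative to $a^{f'}$. Then
$$\|\Theta_{f'}(G)-a^{f'}_{R(f')}\|_n\le W(\Theta_{f'}(G),a^{f'})+C\|\hat G-G\|_n. \tag{4.2}$$
It follows that, for all $f',f''\in\mathcal F_M$,
$$\|V-\Theta_f(b^{f''}_{R(f')})\|_n\le C\{W(G,b^0)+\epsilon+\|\hat G-G\|_n\}. \tag{4.3}$$
By Gaussian concentration and Lemma 4.1, the square of the right side contributes $o(\epsilon^2)$ to an expectation over events of vanishing probability.

*Step 2: each candidate is nearly optimal on a neighborhood.* Fix $f'$ and $\delta>0$. The law of $\Theta_{f'}(G)$ does not depend on the true density. By (4.2) and Lemma 4.1, its pairing with $a^{f'}$ satisfies the hypothesis of Proposition 3.1(ii), along any sequence of true densities in $\mathcal F_M$.

The map $\Theta_f\circ\Theta_{f'}^{-1}$ is uniformly Lipschitz, and its Lipschitz constant on any fixed ball tends to one as $f\to f'$. The function $D$ is continuous on $\mathcal F_M$. Hence, uniformly for $f$ in some neighborhood of $f'$,
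$$E\|V-\Theta_f(b^{f'}_{R(f')})\|_n^2\le(d\,D(f)+\delta+o(1))\epsilon^2. \tag{4.4}$$

*Step 3: stable selection.* Cover $\mathcal F_M$ by finitely many open $W_2$-balls, with centers $f_k$ and radii $r_k$, such that (4.4) holds with $f'=f_k$ on the ball of radius $2r_k$. We select a center by a random threshold, a device also used for replicable algorithms (Impagliazzo et al., 2022). Let $\xi$ be independent of the data and uniform on $[1,2]$, and put
$$k(f,\xi)=\min\{k:W_2(f,f_k)<\xi r_k\},\qquad R=R(f_{k(\hat f,\xi)}).$$
Under every density, $R$ is uniform given $\xi$ and the order statistic. Thus $(\xi,R)$ is ancillary.

Predict $V$ by $\Theta_f(b_R^{f_{k(f,\xi)}})$. The probability that $k(\hat f,\xi)\ne k(f,\xi)$ is at most $\sum_kEW_2(\hat f,f)/r_k$, which tends to zero uniformly. Use (4.3) on this event and (4.4) off it. Letting $\delta=\delta_n\to0$ sufficiently slowly gives
$$\sup_{f\in\mathcal F_M}\big|\epsilon^{-2}\operatorname{tr}L_n-d\,D(f)\big|\to0.$$

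*Step 4: removing $M$ and the randomizer.* Use the construction for the smallest $M$ such that $W_2(P_n,\mathcal F_M)\le\epsilon^{1/2}$, taking $M=1$ if there is none. This choice depends only on the order statistic, so ancillarity is preserved. For $f\in\mathcal F$, compactness and (A2) show that it selects the smallest class containing $f$ with overwhelming probability. By Cauchy–Schwarz, the exceptional event contributes $o(\epsilon^2)$ to the prediction error.

Finally, set aside $s=\lceil\log n\rceil$ observations. Use the ranks of their first coordinates to generate $\xi$ uniformly on $s!$ equally spaced points of $[1,2]$, and apply the construction to the other observations. For each fixed cover, the mismatch probability in Step 3 still tends to zero. The observations set aside cost at most $ds/n=o(\epsilon^2)$.

Nonrandomized ancillary σ-fields have at most $n!$ atoms, so the resulting σ-field is contained in a maximal one, $\mathcal A_n^\star$. Enlarging it cannot increase the loss. □

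## 5. Application: deficiency of rank tests and center-outward ranks

### 5.1. The loss of power

In Example 1.1, fix $f\in\mathcal F$, $\alpha\in(0,1)$ and $\tau\ne0$, and write $t=|\tau|$. Consider testing $\theta=0$ against $\theta=n^{-1/2}\mathcal I_f^{-1/2}\tau$. Let $\beta_n$ be the largest power at level $\alpha$ when $f$ is known. Let $\beta_n(\mathcal A)$ be the largest power of a test based on $\mathcal A$ and the labels. With $\phi$ the standard normal density and $z_\alpha$ its upper $\alpha$-quantile, define
$$s_n(\tau,\mathcal A)=\frac{n\{\beta_n-\beta_n(\mathcal A)\}}{\lambda t^2},\qquad\lambda=\frac{\phi(z_\alpha-t)}{2t}.$$
Part (iii) below identifies $s_n$ with the Hodges–Lehmann deficiency, the equivalent number of discarded observations.

**Theorem 5.1.** *(i) For every sequence of ancillary σ-fields and every orthonormal basis $e_1,\dots,e_d$,*
$$\liminf n^{2/d-1}\,\frac1d\sum_{j=1}^ds_n(te_j,\mathcal A_n)\ge D(f).$$

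*(ii) For every $\tau\ne0$, $s_n(\tau,\mathcal A_n^\star)\sim D(f)n^{1-2/d}$.*

*(iii) If $\mathcal A_n=\sigma(Z_1,\dots,Z_{n-s})$ with $s\asymp n^{1-2/d}$, then $s_n(\tau,\mathcal A_n)\sim s$.*

The link between loss of power and a conditional variance is classical (Bickel, Chibisov and van Zwet, 1981). Here it has to be established without any structural assumption on the σ-field.

*Proof. Step 1: reduction.* Let $\Lambda$ be the likelihood ratio and $\bar\Lambda=E[\Lambda\mid\mathcal A,c]$. Put
$$\Gamma(k)=E(\Lambda-k)_+-E(\bar\Lambda-k)_+=\min_HE\big[|\Lambda-k|\,|\mathbf 1_{\Lambda>k}-\mathbf 1_H|\big]. \tag{5.1}$$
The minimum is over $H\in\mathcal A\vee\sigma(c)$ and is attained at $\{\bar\Lambda>k\}$. By the Neyman–Pearson lemma, $\beta_n(\mathcal A)=\min_k\{k\alpha+E(\bar\Lambda-k)_+\}$. Therefore
$$\Gamma(k_n)\le\beta_n-\beta_n(\mathcal A)\le\Gamma(\bar k_n),$$
where $k_n$ and $\bar k_n$ are upper $\alpha$-quantiles of $\Lambda$ and $\bar\Lambda$.

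Write $v_i=\tau^\top V_i$, $u_i=\tau^\top m_i$ and $\sigma=\|v-u\|_n$. Put $\Delta=n^{-1/2}\sum_ic_iv_i$ and $\hat\Delta=n^{-1/2}\sum_ic_iu_i$. Taylor expansion gives
$$\log\Lambda=\Delta-t^2/2+r_n,$$
where $r_n$ is bounded and is $O(n^{-1/2})$ in every $L^q$. Thus $k_n\to k_*=\exp(tz_\alpha-t^2/2)$. If $L_n\to0$, then $\Delta-\hat\Delta\to0$ in $L^2$, so $\Lambda-\bar\Lambda\to0$ in $L^1$ and $\bar k_n\to k_*$ as well. Below, $k$ is any sequence tending to $k_*$, $x=\log k+t^2/2$, and $\eta=\epsilon^{5/4}$.

*Step 2: a Gaussian calculation.* Assume $\operatorname{tr}L_n=O(\epsilon^2)$. Let $B$ be an event determined by the residuals and the randomizer, with $\mathbf 1_B\sigma^2/\epsilon^2$ uniformly integrable. Let $\Delta'$ be a variable such that $\mathbf 1_B|\Delta'-\hat\Delta|\le C\eta$ with overwhelming probability. We show that
$$E\big[\mathbf 1_B|\Lambda-k|\,|\mathbf 1_{\Lambda>k}-\mathbf 1_{\Delta'>x}|\big]=\lambda E[\mathbf 1_B\sigma^2]+o(\epsilon^2). \tag{5.2}$$

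The variables $v_i$ and their conditional expectations are uniformly sub-Gaussian. With overwhelming probability, they are all at most $\log n$ in absolute value, $\|v\|_n^2=t^2+O(\eta)$, and $r_n=O(\eta)$. The exceptional events are negligible because $\Lambda$ is bounded in $L^2$. Condition on the residuals and the randomizer. By (A5), we may replace $(\Delta,\hat\Delta)$, up to errors $O(\eta)$, by a centered normal pair $(X,X-Y)$ with the same covariance.

Write $Y=bX+Y'$ with $Y'$ independent of $X$, so that $|b|\le C\sigma$. For small $\sigma$, the indicators in (5.2) disagree when $X-x$ lies between $0$ and $(Y'+bx)/(1-b)$, up to $O(\eta)$ at both endpoints. Near $x$, the product of $|e^{X-t^2/2}-k|$ and the density of $X$ is $(2\lambda+o(1))|X-x|$, and everywhere it is at most $C|X-x|$.

Integrating first over $X$ shows that the conditional expectation is at most $C(\sigma^2+\eta^2)$. This bound is trivial when $\sigma$ is not small. The same integration gives $\lambda\sigma^2+o(\epsilon^2)$ when $\sigma=O(\epsilon)$ and $b=o(\epsilon)$. Finally,
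$$2\operatorname{Cov}(X,Y)=\|v\|_n^2+\sigma^2-\|u\|_n^2,\qquad\|u\|_n^2=E[\|v\|_n^2-\sigma^2\mid\mathcal A].$$
Hence $b=O_P(n^{-1/2}+\epsilon^2)=o_P(\epsilon)$. Uniform integrability proves (5.2).

*Step 3: a lower bound.* Still assume $\operatorname{tr}L_n=O(\epsilon^2)$. Fix $K$ and put
$$B=\{\|V-m\|_n\le K\epsilon\},\qquad\mathcal A'=\mathcal A\vee\sigma(B),\qquad m'=E[V\mid\mathcal A'].$$
On $B$ we have $\|m'-m\|_n\le K\epsilon$, and hence $\|V-m'\|_n\le2K\epsilon$. Compute $\hat\Delta$ and $\bar\Lambda$ from $\mathcal A'$ in this step. Given the residuals and the randomizer, $\Delta-\hat\Delta$ is sub-Gaussian on $B$ with scale $O(\epsilon)$. Thus, in every $L^q$,
$$\mathbf 1_B\big(e^{\Delta-\hat\Delta+r_n}-1-(\Delta-\hat\Delta)\big)=O(\epsilon^2+n^{-1/2}).$$
Take conditional expectations, using $E[\Delta-\hat\Delta\mid\mathcal A',c]=0$. Markov's inequality then shows that $\Delta'=\log\bar\Lambda+t^2/2$ satisfies the condition in Step 2. Enlarging $\mathcal A$ can only decrease (5.1), so for the original σ-field
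$$\Gamma(k)\ge\lambda E\big[\mathbf 1_B\|\tau^\top(V-m')\|_n^2\big]-o(\epsilon^2). \tag{5.3}$$

*Step 4: proof of (ii) and (iii).* Suppose that $\|V-m\|_n^2/\epsilon^2$ is uniformly integrable. Since $E[V-m\mid\mathcal A]=0$,
$$E[\mathbf 1_B\|m'-m\|_n^2]\le K\epsilon\,E[\mathbf 1_{B^c}\|V-m\|_n]\le E[\mathbf 1_{B^c}\|V-m\|_n^2].$$
Letting $K\to\infty$ in (5.3) gives $\Gamma(k)\ge\lambda\tau^\top L_n\tau-o(\epsilon^2)$. For the reverse inequality, take $H=\{\hat\Delta>x\}$ in (5.1) and apply (5.2) on the whole space. Thus
$$\beta_n-\beta_n(\mathcal A)=\lambda\tau^\top L_n\tau+o(\epsilon^2). \tag{5.4}$$

No ancillarity has been used so far. In (iii), uniform integrability is clear and $L_n=(s/n)I$. In (ii), (A1) and (3.1) give $\|V-m\|_n^2\ge W^2(V,m)\ge(1-o_P(1))\ell_n$, while $E\|V-m\|_n^2\sim\ell_n$. Therefore $\|V-m\|_n^2/\ell_n\to1$ in $L^1$, and (5.4) applies.

*Step 5: proof of (i).* Take two residual samples that are conditionally i.i.d. given $\mathcal A$, with the same labels, and mark the second with a tilde. By (5.1),
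$$\Gamma(k)\ge E\min\{(\Lambda-k)_+,(k-\tilde\Lambda)_+\}.$$
As in Step 2, replace $(\Delta,\tilde\Delta)$ by a normal pair $(X,\tilde X)$. Both variances are $t^2+O(\eta)$, and $X-\tilde X$ has standard deviation $\tilde\sigma=\|v-\tilde v\|_n\le3t$.

If $\tilde\sigma\ge\epsilon$, then $\operatorname{Cov}(X+\tilde X,X-\tilde X)=o(\tilde\sigma)$, and for a constant $c_0>0$,
$$P(X>x+\tilde\sigma,\ \tilde X<x-\tilde\sigma)\ge c_0\tilde\sigma.$$
To see this for $\tilde\sigma\le t$, require the difference to lie in $[4\tilde\sigma,5\tilde\sigma]$ and the midpoint to lie within $\tilde\sigma$ of $x$. For $\tilde\sigma>t$, require the difference to lie in a fixed interval far to the right and the midpoint to lie in $[-2t,2t]$. Since $E\tilde\sigma^2=2\tau^\top L_n\tau$, we obtain
$$\Gamma(k)\ge c_1\tau^\top L_n\tau-C\epsilon^2$$
for some $c_1>0$.

Along any subsequence on which the expression in (i) is bounded, it follows that $\operatorname{tr}L_n=O(\epsilon^2)$. So (5.3) applies, and $P(B)\ge1-C/K^2$. On $B$, the vector $m'$ coincides with an $\mathcal A$-measurable grid. By (A1) and (3.1),
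$$E[\mathbf 1_B\|V-m'\|_n^2]\ge(P(B)-o(1))\ell_n.$$
Sum (5.3) over $\tau=te_j$ and let $K\to\infty$. □

At every Gaussian density, (1.2) equals
$$D_0=\frac{2\pi\kappa_d}{d}\Big(\frac d{d-2}\Big)^{d/2},$$
which tends to one as $d\to\infty$. By Lemma 3.1, any notion of ranks asymptotically wastes, in some direction, at least $3.7\,n^{1/3}$ observations when $d=3$, $2.4\,n^{1/2}$ when $d=4$, and $1.3\,n^{4/5}$ when $d=10$.

### 5.2. Center-outward ranks

Let $a$ be an i.i.d. sample from $\gamma$, independent of the data, as in Deb, Bhattacharya and Sen (2021). Let $\mathcal A_n^\pm=\sigma(a,R)$, where $R$ denotes the transport ranks of the residuals themselves relative to $a$.

**Proposition 5.1.** *For every $f\in\mathcal F$, $\operatorname{tr}L_n(\mathcal A_n^\pm,f)=O(n^{-2/d})$. However,*
$$\sup_{f\ \mathrm{Gaussian}}\ \liminf_n\frac{\operatorname{tr}L_n(\mathcal A_n^\pm,f)}{\operatorname{tr}L_n(\mathcal A_n^\star,f)}=\infty.$$

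*Proof.* The first assertion uses the standard stability argument for strongly convex potentials (see Manole et al., 2024). The permutation $R$ minimizes
$$\sum_i\{\Psi_f(Z_i)+\Psi_f^*(a_{R(i)})-Z_i^\top a_{R(i)}\}.$$
By (A4), each summand lies between two constant multiples of $|G_i-a_{R(i)}|^2$. Thus $\|V-\Theta_f(a_R)\|_n\le CW(G,a)$, and (2.1) applies.

Now take $f=N(0,A^2)$, with $A$ positive definite and $\det A=1$. Then $V=A^{-1}Z$, and $R$ minimizes $\|A^{1/2}(V-a_R)\|_n$. By (2.1) and Proposition 3.1, every limit point $L$ of $n^{2/d}L_n$ satisfies $\operatorname{tr}(AL)\le4dD_0$. By Theorem 3.1, $\det(AL)\ge D_0^d$. The eigenvalues of $A^{1/2}LA^{1/2}$ are therefore bounded below by some $c_d>0$. Hence $\operatorname{tr}L\ge c_d\operatorname{tr}A^{-1}$, which is unbounded in $A$, whereas $D(f)=D_0$. □

## 6. Conclusions

Counting wasted observations separates maximal ancillary σ-fields that first-order theory treats as equivalent. For fixed $n$ and $f$, it forces measure transportation of the scores. For $d\ge3$, it gives a sharp bound that governs both information and power. One exactly distribution-free sequence attains that bound over an infinite-dimensional class of densities, so not knowing $f$ costs nothing further at this order.

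The results concern σ-fields formed from the residuals before the labels are used. They do not restrict permutation tests, which also use the order statistic. We have not found $\kappa_d$ in closed form for fixed $d$, nor an efficient algorithm for the optimal grids. For $d\le2$, Theorem 2.1 and (2.1) remain valid, but the concentration argument behind the sharp constant does not apply.

## References

Albers, W., Bickel, P. J. and van Zwet, W. R. (1976). Asymptotic expansions for the power of distribution free tests in the one-sample problem. *Ann. Statist.* 4.

Barthe, F. and Bordenave, C. (2013). Combinatorial optimization over two random point sets. *Séminaire de Probabilités XLV*.

Basu, D. (1955). On statistics independent of a complete sufficient statistic. *Sankhyā* 15.

Basu, D. (1959). The family of ancillary statistics. *Sankhyā* 21.

Bell, C. B., Blackwell, D. and Breiman, L. (1960). On the completeness of order statistics. *Ann. Math. Statist.* 31.

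Bickel, P. J., Chibisov, D. M. and van Zwet, W. R. (1981). On efficiency of first and second order. *Internat. Statist. Rev.* 49.

Bickel, P. J. and van Zwet, W. R. (1978). Asymptotic expansions for the power of distributionfree tests in the two-sample problem. *Ann. Statist.* 6.

Caffarelli, L. A. (1990). Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* 131.

Caffarelli, L. A. (2000). Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.* 214.

Chernozhukov, V., Galichon, A., Hallin, M. and Henry, M. (2017). Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.* 45.

Chewi, S. and Pooladian, A.-A. (2023). An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.* 361.

Cox, D. R. (1971). The choice between alternative ancillary statistics. *J. Roy. Statist. Soc. B* 33.

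Deb, N., Bhattacharya, B. B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Dereich, S., Scheutzow, M. and Schottstedt, R. (2013). Constructive quantization: approximation by empirical measures. *Ann. Inst. H. Poincaré Probab. Statist.* 49.

Fisher, R. A. (1925). Theory of statistical estimation. *Proc. Cambridge Philos. Soc.* 22.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49.

Hallin, M., Werker, B. J. M. and Zhou, B. (2026). Maximal ancillarity, semiparametric efficiency, and the elimination of nuisances. arXiv:2603.07273.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41.

Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49.

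Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *Proc. STOC*.

Ledoux, M. and Zhu, J.-X. (2021). On optimal matching of Gaussian samples III. *Probab. Math. Statist.* 41.

Manole, T., Balakrishnan, S., Niles-Weed, J. and Wasserman, L. (2024). Plugin estimation of smooth optimal transport maps. *Ann. Statist.* 52.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM Control Optim. Calc. Var.* 24.

Zador, P. L. (1982). Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory* 28.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74.

## Appendix. Results used from the literature

**(A1) Ancillarity** (Basu, 1955, 1959; Bell, Blackwell and Breiman, 1960). For i.i.d. sampling from the family of all Lebesgue densities, the order statistic is sufficient and complete. Every ancillary σ-field is therefore independent of it. An ancillary σ-field that, together with the order statistic, determines the sample is maximal up to null sets.

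**(A2) Gaussian matching** (Ledoux and Zhu, 2021). Let $\gamma_n$ be the empirical measure of $n$ independent draws from $\gamma$. If $d\ge3$ and $1\le p<d$, then $EW_p^p(\gamma_n,\gamma)\le Cn^{-p/d}$.

We use $p=5/2$. Since $W_p(\gamma_n,\gamma)$ is then $n^{-1/p}$-Lipschitz in the sample, Gaussian concentration shows that it is at most $Cn^{-1/d}$ with overwhelming probability. Both statements pass to Lipschitz images of $\gamma$.

**(A3) Transport and negative Sobolev norms** (Peyre, 2018). For positive measures of equal mass, $W_2(\nu,\nu')\le2\|\nu-\nu'\|_{\dot H^{-1}(\nu)}$. In particular, if bounded functions $\rho,\tilde\rho\ge\delta$ have the same $\gamma$-integral, then
$$W_2(\rho\gamma,\tilde\rho\gamma)\le2\delta^{-1/2}\|\rho-\tilde\rho\|_{-1},\qquad\|h\|_{-1}^2=\sum_{k\ge1}\frac{\|h_k\|_{L^2(\gamma)}^2}{k},$$
where $h_k$ is the Hermite component of degree $k$. Each degree has finite dimension, so bounded subsets of $L^2(\gamma)$ are totally bounded for $\|\cdot\|_{-1}$.

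**(A4) Regularity of Brenier maps** (Caffarelli, 1990, 2000; Chewi and Pooladian, 2023). If $\nabla^2U_0\le\beta I$ and $\nabla^2U_1\ge\beta'I$, with $\beta,\beta'>0$, the Brenier map from $e^{-U_0}$ to $e^{-U_1}$ is $\sqrt{\beta/\beta'}$-Lipschitz. Thus $M^{-1/2}I\le\nabla^2\Psi_f\le M^{1/2}I$ on $\mathcal F_M$.

Uniformly convex solutions of a Monge–Ampère equation with positive Hölder right side satisfy interior $C^{2,\alpha}$ estimates. Applied to
$$\det\nabla^2\Psi_f=(2\pi)^{d/2}\exp(|\nabla\Psi_f|^2/2-U),$$
these estimates make the Hessians $\nabla^2\Psi_f$, $f\in\mathcal F_M$, equicontinuous on compact sets.

**(A5) Gaussian coupling** (Zaitsev, 1987, combined with Strassen's coupling theorem). Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^2$ with $|\xi_i|\le b$. For every $\eta>0$, their sum can be coupled with a centered normal vector $X$ of the same covariance so that
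$$P\Big(\Big|\sum_i\xi_i-X\Big|>\eta\Big)\le Ce^{-\eta/(Cb)},$$
where $C$ is an absolute constant.
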